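\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{When Do Decision Trees Explain Kernel Clustering?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel clustering finds nonlinear partitions that may depend on every feature of the data. Fleissner, Vankadara and Ghoshdastidar asked under which conditions an axis-aligned decision tree can agree with such a partition. We answer this in terms of the margin. If $k$ clusters are pairwise separated with margin $\gamma$ by unit-norm functions in the Gaussian or Laplace RKHS, then a tree with $k^{\tilde O(\gamma^{-2})\log(1/\delta)}$ leaves reproduces them on all but a $\delta$ fraction of the points. The tree is found in polynomial time, and the bound does not depend on the dimension, the number of points, the bandwidth or the distribution. The exponent is optimal in both $\gamma$ and $\delta$ up to a factor $\log^3(1/\gamma)$, even for optimal kernel $k$-means partitions. For the Gaussian kernel we prove a converse: a bounded clustering that small trees explain stably in every coordinate system must have a margin. Partitions with offsets obey the same bound once trees may also threshold the distance to a prototype, and in general such cuts are necessary.
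\end{abstract}

\section{Introduction}

A clustering is easier to trust when the assignment of a point can be read off from its features. \citet{moshkovitz2020} therefore proposed replacing a clustering by a decision tree that thresholds one coordinate at each node. They measured the loss by the \emph{price of explainability}, the factor by which the clustering cost grows. \citet{fleissner2024} carried this programme over to kernel $k$-means, whose clusters need not be convex, and bounded the price for the Gaussian kernel by $O(dk^2)$ for $k$ clusters in $\R^d$.

They also pointed out that this ratio can say very little about a kernel method. For a bounded kernel, as soon as the optimal cost is proportional to the number of points, \emph{every} partition has constant price. What one wants from an explanation is that it assigns most points to the same cluster as the model it explains. They singled out as a fundamental open problem to determine the conditions on the data under which a tree can achieve this for kernel $k$-means.

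Known conditions either lose with the dimension or require single coordinates to be informative. The guarantee of \citet{fleissner2026} for kernel mixtures depends on the separation along the best axis, and their lower bound on that separation decays like $1/d$. \citet{moshkovitz2021} obtain trees of dimension-free size for two classes separated by a \emph{linear} function with $\ell_1$-bounded weights. They also show that distance between the classes alone leaves trees of size $2^{\Omega(d)}$. Kernel clusters can be nonlinear and can differ only slightly along each of a huge number of axes, so one might expect exponential size for them too. We show that the dimension does not enter at all.

\begin{table}[b]
\caption{Leaves needed to agree with $k$ clusters on a $1-\delta$ fraction of the data. The first four rows cover the Gaussian and Laplace kernels. No upper bound depends on $d$ or $n$.}
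\label{tab:results}
\centering
\begin{tabular}{llll}
\toprule
Condition & Cuts & Leaves & \\
\midrule
margin $\gamma$ & axis-aligned & $k^{O(\gamma^{-2}\log^3(1/\gamma)\log(1/\delta))}$ & Theorem \ref{thm:main}\\
margin $\gamma$, worst case & axis-aligned & $k^{\Omega(\gamma^{-2}\log(1/\delta))}$ & Theorem \ref{thm:lower}\\
affine margin $\gamma$ & also radial & $k^{O(\gamma^{-2}\log^3(1/\gamma)\log(1/\delta))}$ & Theorem \ref{thm:affine}\\
affine margin $1/3$, worst case & axis-aligned & $\Omega(d)$ & Proposition \ref{prop:radial}\\
affine margin, dot-product kernel on the sphere & axis-aligned & polynomial in $k$ & Corollary \ref{cor:dot}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
Section \ref{sec:main} states the main result: a kernel margin alone guarantees an accurate axis-aligned tree whose size is polynomial in $k$. This applies to any partition, so it covers kernel support vector machines as well. We also show what changes for partitions with offsets, such as those of kernel $k$-means with unequal cluster variances. Section \ref{sec:algo} gives the algorithm. The usual analysis of tree learning assumes that some single cut is always informative, which already fails for the four points $(\pm1,\pm1)$ labelled by the product of their coordinates. We prove a substitute: either one coordinate or one sparse batch of coordinates reveals a fixed amount of information per unit of entropy. Section \ref{sec:limits} shows that the size bound is nearly optimal and that, for the Gaussian kernel, the margin condition is also necessary in a precise sense. Table \ref{tab:results} lists the bounds, and Appendix \ref{app:related} discusses earlier work.

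\section{Background and preliminaries}

Let $X\subset\R^d$ be a set of $n$ points, partitioned into clusters $C_1,\dots,C_k$ with $k\ge2$. We write $y(x)$ for the index of the cluster containing $x$. Throughout, $\gamma,\delta\in(0,1/2]$.

\paragraph{Kernels and kernel $k$-means.}
Fix $\alpha\in(0,2]$ and let
\[
D(x,x')=\sum_{i=1}^d|x_i-x_i'|^\alpha,\qquad K(x,x')=\exp\bigl(-D(x,x')/2\bigr).
\]
This is the Gaussian kernel for $\alpha=2$ and the Laplace kernel for $\alpha=1$. Bandwidths, even different ones for different coordinates, are absorbed by rescaling the axes. Constants in $O(\cdot)$ depend only on $\alpha$. The reproducing kernel Hilbert space (RKHS) of $K$ is $\Hk$, and $\psi(x)=K(x,\cdot)$ is the feature map. Kernel $k$-means minimizes $\sum_a\sum_{x\in C_a}\|\psi(x)-c_a\|^2$, where $c_a$ is the mean of $\psi$ over $C_a$.

By \citet{schoenberg1938}, there are a real Hilbert space $\mathcal E$ and a map $\iota:\R\to\mathcal E$ with $\iota(0)=0$ and $\|\iota(w)-\iota(w')\|^2=|w-w'|^\alpha$. Given a base point $z\in\R^d$, define
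\[
\phi(x)=\bigl(\iota(x_1-z_1),\dots,\iota(x_d-z_d)\bigr)\in\mathcal E^d .
\]
Then $\|\phi(x)\|^2=D(x,z)$ and $\|\phi(x)-\phi(x')\|^2=D(x,x')$. Like the surrogate features of \citet{fleissner2024}, each block of $\phi$ depends on one coordinate.

\paragraph{Trees and agreement.}
A \emph{tree} is a binary decision tree with cuts $x_i\le\theta$ and a cluster index at each leaf. Several leaves may carry the same index. The \emph{error} of $T$ under a distribution $\mu$ on $X$ is $\Pr_{x\sim\mu}[T(x)\ne y(x)]$. A \emph{radial cut} is a test $D(x,z)\le\theta$ with $z\in\R^d$. Radial cuts are allowed only where we say so. Our lower bounds also hold for the interval cuts of \citet{fleissner2024}, with the same proofs.

A \emph{split} is an unlabelled tree, which we identify with the random leaf $S$ reached by $x\sim\mu$. Its \emph{gain ratio} for a variable $Y$ is $I(S;Y)/H(S)$, or zero if $H(S)=0$ \citep{quinlan1993}. Entropy and mutual information are in nats, and $h(q)\le q\ln(e/q)$ is the binary entropy.

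\section{Explainable kernel clustering via margins}\label{sec:main}

\begin{definition}(\textbf{Margins})
A clustering has \emph{affine margin} $\gamma$ if for all $a\ne b$ there are $f_{ab}\in\Hk$ with $\|f_{ab}\|\le1$ and $\beta_{ab}\in\R$ such that
\[
f_{ab}+\beta_{ab}\ge\gamma\ \text{ on }C_a,\qquad f_{ab}+\beta_{ab}\le-\gamma\ \text{ on }C_b .
\]
It has \emph{margin} $\gamma$ if this is possible with all offsets $\beta_{ab}$ equal to zero.
\end{definition}

Both quantities depend only on the kernel matrix and the labels. They are computed by pairwise support vector machines, with and without offset.

\begin{theorem}(\textbf{A kernel margin yields a tree of dimension-free size})\label{thm:main}
If the clustering has margin $\gamma$, then for every distribution $\mu$ on $X$ there is a tree with error at most $\delta$ and at most
\begin{equation}\label{eq:size}
k^{\,O\left(\gamma^{-2}\log^3(1/\gamma)\,\log(1/\delta)\right)}
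\end{equation}
leaves. Given the labelled data, $\mu$, $\gamma$ and $\delta$, a randomized algorithm finds it in an expected number of real operations that is polynomial in $n$, $d$ and $\log(1/\delta)$.
\end{theorem}

The data need not be bounded, and the clusters need not be balanced, convex or connected. Offsets make a difference, however.

\begin{proposition}(\textbf{Concentric clusters})\label{prop:radial}
For every $d\ge2$ there is a dataset in $\R^d$ whose unique optimal kernel $2$-means partition has affine margin $1/3$, although every tree that agrees with it on three quarters of the points has more than $d/2$ leaves.
\end{proposition}

The two clusters in this example differ only in their distance to the origin. The next theorem shows that access to such distances is all that trees lack.

\begin{theorem}(\textbf{Trees for affine margins})\label{thm:affine}
Let the clustering have affine margin $\gamma$, and let $\mu$ be a distribution on $X$.
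\begin{enumerate}
\item There is a tree with axis-aligned and radial cuts, of size \eqref{eq:size} and error at most $\delta$.
\item If the data are normalized, in the sense that $D(x,z)=R^2$ for some $z$ and all $x\in X$, then axis-aligned cuts suffice. The number of leaves is $k^{O(s\log(2s)\log(1/\delta))}$ with $s=1+\gamma^{-2}R^2(R^2+\log(1/\gamma))$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app:main}, and the proposition in Appendix \ref{app:lower}. They give a guarantee for kernel $k$-means on every dataset.

\begin{corollary}(\textbf{Agreement with kernel $k$-means})
Assign each $x\in X$ to a nearest one of $k$ distinct centers $c_1,\dots,c_k\in\Hk$. Let $\nu(\gamma)$ be the fraction of points for which $\psi(x)$ is within distance $\gamma$ of the bisector between its own center and another center. Then a tree of size \eqref{eq:size} with axis-aligned and radial cuts disagrees with the assignment on at most a $\nu(\gamma)+\delta$ fraction of $X$. No radial cuts are needed if the centers have equal norms. None are needed for normalized data either, with the size given in Theorem \ref{thm:affine}.
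\end{corollary}

\begin{proof}
Discard the points counted by $\nu(\gamma)$. The rest have affine margin $\gamma$, with $f_{ab}=(c_a-c_b)/\|c_a-c_b\|$ and $\beta_{ab}=(\|c_b\|^2-\|c_a\|^2)/(2\|c_a-c_b\|)$. Apply Theorem \ref{thm:affine}, or Theorem \ref{thm:main} if the offsets vanish.
\end{proof}

\section{Growing trees by gain ratio}\label{sec:algo}

The construction has two stages. The first confines most points of each leaf to a ball $D(x,z)\le R^2$ with $R^2=O(\log(1/\gamma))$. This is possible because a unit-norm function can exceed $\gamma$ only near $O(\gamma^{-2})$ points, which we call anchors. The second stage separates the clusters inside a ball, and it is the main part of the proof.

\paragraph{Removing the nonlinearity.}
For a positive semidefinite operator $A$ of finite rank on $\mathcal E^d$, write $\|v\|_A^2=\langle v,Av\rangle$.

\begin{definition}(\textbf{Trace separation})
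Let $s\ge1$. A clustering is \emph{$s$-separated} if $X$ lies in a ball $D(x,z)\le R^2$ and, for all $a\ne b$, there is such an operator $A_{ab}=A_{ba}$ with $R^2\tr A_{ab}\le s$ and
\[
\|\phi(x)-\phi(x')\|_{A_{ab}}\ge1\qquad\text{for all }x\in C_a,\ x'\in C_b .
\]
\end{definition}

The trace bound is what makes this stronger than plain distance between the clusters. Parity on the cube is separated by a multiple of the identity, whose trace grows with $d$. A kernel margin always gives a small trace.

\begin{lemma}(\textbf{Margins give trace separation})\label{lem:linear}
Let $C,C'$ be finite subsets of a ball $D(x,z)\le R^2$, and let $\|f\|\le1$ and $\lambda\in\R$. Suppose that $f+\lambda K(z,\cdot)$ is at least $\gamma$ on $C$ and at most $-\gamma$ on $C'$. Then there is a positive semidefinite $A$ of finite rank with $\|\phi(x)-\phi(x')\|_A\ge1$ for all $x\in C$, $x'\in C'$, and
\[
\tr A\le4\gamma^{-2}\bigl\lceil2R^2+2\ln(2/\gamma)\bigr\rceil .
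\]
\end{lemma}

The proof is in Appendix \ref{app:linear}.

\paragraph{Finding an informative split.}
Two $s$-separated clusters can be told apart by sampling $O(s)$ coordinates. Running a tournament of such tests would give a size bound exponential in $k$. We instead couple all the tests through one random sketch, which has $O(s)$ nonzero entries per point on average. If the entries that are often nonzero suffice for the tests, then reading them costs entropy $O(s\log 2s)$ and gains a constant amount of information. Otherwise some rarely nonzero entry matters. Finding that entry nonzero is then expensive, but it is also correspondingly informative about the cluster.

\begin{lemma}(\textbf{Splitting lemma})\label{lem:split}
Let the clustering be $s$-separated, and suppose that every cluster has $\mu$-mass less than $7/8$. Then some split has gain ratio at least $\eta=c/(s\log 2s)$ for $y(x)$, where $c>0$ depends only on $\alpha$. With probability at least $1/2$, such a split is among $d+1$ random candidates that are computed from $X,\mu,z,R,s$ in polynomial time.
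\end{lemma}

The label carries at most $\ln k$ nats of information. Repeated splitting therefore stops while the entropy of the leaf is at most $\eta^{-1}\ln k$, and a tree of small entropy can be pruned to few leaves.

\begin{theorem}(\textbf{Trees for trace-separated clusters})\label{thm:local}
For an $s$-separated clustering and any $\mu$, there is a tree with $k^{O(s\log2s)}$ leaves and error at most $3/16$. There is also a tree with $k^{O(s\log(2s)\log(1/\delta))}$ leaves and error at most $\delta$.
\end{theorem}

Both statements are proved in Appendix \ref{app:split}. Algorithm \ref{alg:main} combines the two stages. It never computes the functions $f_{ab}$ or the operators $A_{ab}$.

\begin{algorithm}[t]
\caption{Gain ratio tree for a clustering with margin $\gamma$}
\label{alg:main}
\begin{algorithmic}[1]
\Require Labelled data $X$, distribution $\mu$, parameters $\gamma,\delta$ (which fix $R,s,\eta$ as in Appendix \ref{app:main})
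\Ensure Tree of size \eqref{eq:size} with error at most $\delta$
\State In each cluster, choose a maximal set of anchors with pairwise kernel values at most $\gamma^2/2$. Assign each point to its nearest anchor.
\State While a leaf is not concentrated around its coordinatewise median, apply the cut with the best gain ratio for the anchor. Prune.
\State In each leaf, keep the points $x$ with $D(x,z)\le R^2$, where $z$ is the median of that leaf.
\State While a leaf has no cluster of mass at least $7/8$, draw the candidates of Lemma \ref{lem:split} until one has gain ratio at least $\eta$, and apply it. Label by majority and prune.
\State Run lines 2--4 a total of $\lceil7\ln(1/\delta)\rceil$ times, tripling the weight of misclassified points after each run. Return the plurality vote as one tree.
\end{algorithmic}
\end{algorithm}

\paragraph{Extension to all dot-product kernels.}
Theorem \ref{thm:local} makes no reference to a kernel, and so it applies beyond product kernels.

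\begin{corollary}(\textbf{Dot-product kernels})\label{cor:dot}
Let $X$ lie on the Euclidean unit sphere and have affine margin $\gamma$ for a positive definite kernel $g(\langle x,x'\rangle)$, with $g$ continuous and $g(1)=1$. Choose $\omega\in(0,1]$ so that $g$ varies by at most $\gamma^2/2$ on intervals of length $\omega$. Then Theorem \ref{thm:local} applies with $\alpha=2$ and $s=4/(\gamma\omega)^2$.
\end{corollary}

The proof is in Appendix \ref{app:linear}. On normalized data, this covers polynomial, Mat\'ern and neural tangent kernels.

\section{Optimality of the bound and of the condition}\label{sec:limits}

The product $\gamma^{-2}\log(1/\delta)$ in the exponent of \eqref{eq:size} cannot be improved.

\begin{theorem}(\textbf{Lower bound on the number of leaves})\label{thm:lower}
Let $\gamma\le1/16$, $\delta\le1/100$ and $k\ge\gamma^{-4}\ln(1/\delta)$. There is a normalized dataset whose unique optimal kernel $k$-means partition has margin $\gamma$, and on which every tree that agrees with this partition on a $1-\delta$ fraction of the points has $k^{\Omega(\gamma^{-2}\log(1/\delta))}$ leaves.
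\end{theorem}

The proof is in Appendix \ref{app:lower}.

It remains to ask whether a weaker condition than a margin would do. A particular dataset can be explainable because its axes happen to be well chosen. The Gaussian kernel matrix is unchanged by rotations, however. Any condition on that matrix which guarantees small trees must therefore guarantee them in every coordinate system. If the condition also tolerates subsampling and small perturbations, it implies the following property.

\begin{definition}(\textbf{Stable explainability})
A \emph{variant} of a clustered dataset is a labelled multiset obtained by selecting finitely many of its points, with repetition allowed, moving each by Euclidean distance at most $\rho$, and applying one common orthogonal map. The dataset is \emph{$(N,\rho)$-explainable} if for every variant some tree with at most $N$ leaves labels at least three quarters of the points correctly.
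\end{definition}

Call a family of datasets \emph{localized} if there are $M$ and $R$ such that every member is covered by $M$ Euclidean balls of radius $R$. Every family of bounded diameter is localized.

\begin{theorem}(\textbf{Characterization for the Gaussian kernel})\label{thm:iff}
Let $\alpha=2$ and fix $k$. For a family of datasets with $k$ clusters, of arbitrary sizes and dimensions, the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\gamma>0$ such that every member has margin $\gamma$.
\item[(b)] The family is localized, and there are $N$ and $\rho>0$ such that every member is $(N,\rho)$-explainable.
\item[(c)] The family is localized, and there are $d_0$ and $\rho>0$ such that every member has an orthogonal projection of rank at most $d_0$ under which distinct clusters are at distance at least $\rho$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:iff}.

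\section{Conclusion and Discussion}

The margin governs how well decision trees can agree with kernel clusters. It gives trees of size polynomial in $k$ in every dimension, and the worst-case exponent is $\gamma^{-2}\log(1/\delta)$ up to a factor $\log^3(1/\gamma)$. For localized data and the Gaussian kernel, no weaker condition gives stable explanations in all coordinate systems.

\paragraph{Limitations.}
Our trees have more than $k$ leaves, and by Theorem \ref{thm:lower} this is unavoidable. The constants are large, and we have not evaluated the algorithm empirically. Theorem \ref{thm:iff} is qualitative, and it does not characterize explainability in one fixed coordinate system. We do not know an analogous converse for the Laplace kernel, or whether the factor $\log^3(1/\gamma)$ can be removed.

\begin{thebibliography}{99}\small

\bibitem[Argov \& Wagner(2025)]{argov2025}
T.~Argov and T.~Wagner. SpEx: A spectral approach to explainable clustering. \emph{NeurIPS}, 2025.

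\bibitem[Choromanska et~al.(2016)]{choromanska2016}
A.~Choromanska, K.~Choromanski, and M.~Bojarski. On the boosting ability of top-down decision tree learning algorithm for multiclass classification. arXiv:1605.05223, 2016.

\bibitem[Daliri et~al.(2024)]{daliri2024}
M.~Daliri, J.~Freire, C.~Musco, A.~Santos, and H.~Zhang. Sampling methods for inner product sketching. \emph{PVLDB}, 17(9):2185--2197, 2024.

\bibitem[Esfandiari et~al.(2022)]{esfandiari2022}
H.~Esfandiari, V.~Mirrokni, and S.~Narayanan. Almost tight approximation algorithms for explainable clustering. \emph{SODA}, 2022.

\bibitem[Fleissner et~al.(2024)]{fleissner2024}
M.~Fleissner, L.~C. Vankadara, and D.~Ghoshdastidar. Explaining kernel clustering via decision trees. \emph{ICLR}, 2024. arXiv:2402.09881.

\bibitem[Fleissner et~al.(2026)]{fleissner2026}
M.~Fleissner, M.~Zarvandi, and D.~Ghoshdastidar. Explainable clustering of mixture models. \emph{UAI}, 2026. arXiv:2411.01576.

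\bibitem[Freund \& Schapire(1997)]{freund1997}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1):119--139, 1997.

\bibitem[Frost et~al.(2020)]{frost2020}
N.~Frost, M.~Moshkovitz, and C.~Rashtchian. ExKMC: Expanding explainable $k$-means clustering. arXiv:2006.02399, 2020.

\bibitem[Gupta et~al.(2023)]{gupta2023}
A.~Gupta, M.~R. Pittu, O.~Svensson, and R.~Yuan. The price of explainability for clustering. \emph{FOCS}, 2023.

\bibitem[Herold et~al.(2025)]{herold2025}
M.~G. Herold, D.~Nanongkai, J.~Spoerhase, N.~Varma, and Z.~Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.

\bibitem[Kearns \& Mansour(1999)]{kearns1999}
M.~Kearns and Y.~Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{J. Comput. Syst. Sci.}, 58(1):109--128, 1999.

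\bibitem[Kushilevitz et~al.(2000)]{kushilevitz2000}
E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.}, 30(2):457--474, 2000.

\bibitem[Makarychev \& Shan(2022)]{makarychev2022}
K.~Makarychev and L.~Shan. Explainable $k$-means: don't be greedy, plant bigger trees! \emph{STOC}, 2022.

\bibitem[Moshkovitz et~al.(2020)]{moshkovitz2020}
M.~Moshkovitz, S.~Dasgupta, C.~Rashtchian, and N.~Frost. Explainable $k$-means and $k$-medians clustering. \emph{ICML}, 2020.

\bibitem[Moshkovitz et~al.(2021)]{moshkovitz2021}
M.~Moshkovitz, Y.-Y. Yang, and K.~Chaudhuri. Connecting interpretability and robustness in decision trees through separation. \emph{ICML}, 2021.

\bibitem[Quinlan(1993)]{quinlan1993}
J.~R. Quinlan. \emph{C4.5: Programs for Machine Learning}. Morgan Kaufmann, 1993.

\bibitem[Schoenberg(1938)]{schoenberg1938}
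I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44:522--536, 1938.

\bibitem[Steinwart et~al.(2006)]{steinwart2006}
I.~Steinwart, D.~Hush, and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inf. Theory}, 52(10):4635--4643, 2006.

\end{thebibliography}

\appendix

\section{Related work on explainable clustering}\label{app:related}

Most guarantees in explainable clustering concern the cost of a tree with $k$ leaves \citep{moshkovitz2020,esfandiari2022,gupta2023}. Additional leaves were introduced by \citet{frost2020} and analyzed for linear $k$-means by \citet{makarychev2022}. For kernels, the closest works are \citet{fleissner2024} and \citet{fleissner2026}. The latter assumes mean embeddings of equal norm and coordinatewise concentration, and it suggests radial cuts as a remedy for high dimension. Both papers bound the cost of a $k$-leaf tree, whereas we bound the size of a tree with small disagreement.

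\citet{kearns1999} bound the size of top-down trees under a weak learning assumption, and \citet{choromanska2016} treat many classes. \citet{moshkovitz2021} verify the assumption for linear $\ell_1$ margins. Our entropy accounting is in this tradition, with Lemma \ref{lem:split} taking the place of the assumption. The exponent $\gamma^{-2}$ parallels the table size in approximate nearest neighbor search \citep{kushilevitz2000}, where a query may be hashed using all coordinates. \citet{herold2025} study nearest neighbor search that reads few coordinates.

Several ingredients are borrowed. The estimator in Appendix \ref{app:split} is a vector-valued form of coordinated threshold sampling \citep{daliri2024}. The tensor expansion in Appendix \ref{app:linear} is the standard description of the Gaussian RKHS \citep{steinwart2006}. The cut in Lemma \ref{lem:localize} compares mistakes with balance, as do those of \citet{esfandiari2022} and \citet{argov2025}. Lemma \ref{lem:vote} is boosting \citep{freund1997}, and Corollary \ref{cor:dot} uses the classical perceptron bound.

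\section{Three facts about trees}\label{app:trees}

\begin{lemma}(\textbf{Growing})\label{lem:grow}
Let $Y$ be a function on $X$ with at most $M$ values, and let $\eta>0$. Starting from one leaf, repeatedly replace a leaf by a split whose gain ratio for $Y$, under $\mu$ conditioned on that leaf, is at least $\eta$. Then there are fewer than $n$ steps, and the leaf $L$ reached by $x\sim\mu$ satisfies $H(L)\le\eta^{-1}\ln M$.
\end{lemma}

\begin{proof}
Each step increases the number of leaves of positive mass. By the chain rule, applying $S$ at a leaf $v$ adds $\mu(v)H(S\mid v)$ to $H(L)$ and adds $\mu(v)I(S;Y\mid v)$ to $I(L;Y)$. Hence $\eta H(L)\le I(L;Y)\le\ln M$.
\end{proof}

\begin{lemma}(\textbf{Pruning})\label{lem:prune}
If $H(L)\le B$ and $0<\varepsilon<1$, then there is a tree on at most $e^{B/\varepsilon}$ of the original leaves that sends all but an $\varepsilon$ fraction of the mass to its original leaf.
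\end{lemma}

\begin{proof}
Keep the leaves of mass at least $e^{-B/\varepsilon}$. By Markov's inequality for $-\ln\mu(L)$, the other leaves have total mass at most $\varepsilon$. Whenever one child of a node has no kept leaf below it, replace the node by its other child. Points of kept leaves still reach them.
\end{proof}

\begin{lemma}(\textbf{Voting})\label{lem:vote}
Suppose that every distribution on $X$ admits a tree with at most $N$ leaves and error at most $1/4$. Then every $\mu$ admits a tree with at most $N^{\lceil7\ln(1/\delta)\rceil}$ leaves and error at most $\delta$. The same holds when radial cuts are allowed.
\end{lemma}

\begin{proof}
Start with weights $\mu$. In each of $j=\lceil7\ln(1/\delta)\rceil$ rounds, take a tree for the normalized weights and triple the weight of the points it misclassifies. The total weight grows by a factor of at most $3/2$ per round. A point misclassified in at least $j/2$ rounds has its weight multiplied by at least $3^{j/2}$. Such points therefore have $\mu$-mass at most $(\sqrt3/2)^j\le\delta$. Attach a copy of each tree to every leaf of the preceding ones, and label by plurality.
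\end{proof}

\section{From margins to trace separation}\label{app:linear}

\subsection{Proof of Lemma \ref{lem:linear}}

Projecting $f$ onto the span of $\psi(C\cup C')$ preserves its values on $C\cup C'$ and does not increase its norm. So assume that $f=\sum_jw_j\psi(x^{(j)})$ is a finite sum. Put $u^{(j)}=\phi(x^{(j)})$ and define the symmetric tensors
\[
F_m=\frac1{\sqrt{m!}}\sum_jw_j\,e^{-\|u^{(j)}\|^2/2}\,(u^{(j)})^{\otimes m},\qquad m\ge0 .
\]
For $u=\phi(x)$ and $u'=\phi(x')$ we have $K(x,x')=e^{-\|u\|^2/2}e^{-\|u'\|^2/2}\sum_m\langle u,u'\rangle^m/m!$. Therefore
\[
\sum_{m\ge0}\|F_m\|^2=\|f\|^2\le1,\qquad f(x)=e^{-\|u\|^2/2}\sum_{m\ge0}\frac{\langle F_m,u^{\otimes m}\rangle}{\sqrt{m!}} .
\]
Let $p=\lceil2R^2+2\ln(2/\gamma)\rceil$ and $g(u)=\lambda+\sum_{m\le p}\langle F_m,u^{\otimes m}\rangle/\sqrt{m!}$. Recall that $K(z,x)=e^{-\|u\|^2/2}$. For $\|u\|\le R$, Cauchy--Schwarz and the bound $1\le e^{m-p}$ for $m>p$ give
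\[
\bigl|f(x)+\lambda K(z,x)-e^{-\|u\|^2/2}g(u)\bigr|^2\le e^{-\|u\|^2}\sum_{m>p}\frac{\|u\|^{2m}}{m!}\le e^{(e-1)R^2-p}\le\frac{\gamma^2}4 .
\]
Now let $x\in C$, $x'\in C'$ and $r=\max(\|u\|,\|u'\|)$. It follows that
\begin{equation}\label{eq:gap}
g(u)-g(u')\ge\frac\gamma2\bigl(e^{\|u\|^2/2}+e^{\|u'\|^2/2}\bigr)\ge\frac\gamma2e^{r^2/2}.
\end{equation}

Write $F_m[v]$ for the contraction of $F_m$ with $v$ in one index, and define $A$ by
\[
\|v\|_A^2=\frac4{\gamma^2}\sum_{m=1}^pm\,\|F_m[v]\|^2 .
\]
This form vanishes on the orthogonal complement of the $u^{(j)}$, so it has finite rank. Summing over an orthonormal basis gives $\tr A=4\gamma^{-2}\sum_{m\le p}m\|F_m\|^2\le4p/\gamma^2$. By symmetry of $F_m$ and Cauchy--Schwarz, the derivative of $g$ at $w$ in direction $v$ satisfies
\[
|\partial_vg(w)|=\Bigl|\sum_{m=1}^p\sqrt m\,\frac{\langle F_m[v],w^{\otimes(m-1)}\rangle}{\sqrt{(m-1)!}}\Bigr|\le\frac\gamma2\|v\|_A\,e^{\|w\|^2/2}.
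\]
The segment from $u'$ to $u$ lies in the ball of radius $r$. Hence $g(u)-g(u')\le\frac\gamma2\|u-u'\|_Ae^{r^2/2}$. Comparing with \eqref{eq:gap} gives $\|u-u'\|_A\ge1$. \qed

\subsection{Proof of Corollary \ref{cor:dot}}

Take $\alpha=2$, $z=0$, $R=1$ and $\phi(x)=x$. In this proof $\psi$ denotes the feature map of the dot-product kernel. Fix $a\ne b$. Each difference $\Delta=\psi(x)-\psi(x')$ with $x\in C_a$, $x'\in C_b$ satisfies $\|\Delta\|\le2$ and $\langle f_{ab},\Delta\rangle\ge2\gamma$.

Start from $w=0$, and add $\Delta$ to $w$ as long as some difference has $\langle w,\Delta\rangle\le2$. After $j$ additions, $2\gamma j\le\|w\|\le\sqrt{8j}$, so $j\le2/\gamma^2$. The final $w$ is a signed sum of at most $4/\gamma^2$ vectors $\psi(x^{(l)})$, and $\langle w,\Delta\rangle>2$ for all differences. Thus for every pair $x,x'$ there is an $l$ with $|g(\langle x^{(l)},x\rangle)-g(\langle x^{(l)},x'\rangle)|>\gamma^2/2$, and hence $|\langle x^{(l)},x-x'\rangle|>\omega$. The matrix $A_{ab}=\omega^{-2}\sum_lx^{(l)}(x^{(l)})^\top$ separates the two clusters and has trace at most $4/(\gamma\omega)^2$. \qed

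\section{The splitting lemma}\label{app:split}

\subsection{Proof of Lemma \ref{lem:split}}

We ignore empty clusters. Set
\[
t=2^{14}s,\qquad\kappa=(16s)^{-1/\alpha},\qquad G=\frac1{1-(1+\kappa)^{-\alpha}}\le1+\frac2{\alpha\kappa},
\]
so that $\ln G=O(\log2s)$.

\paragraph{The sketch.}
Round $x_i-z_i$ towards zero to the nearest element $w_i$ of $\{0\}\cup\{\pm(1+\kappa)^j:j\in\mathbb Z\}$. Let $v_i\in\mathcal E^d$ have $\iota(w_i)$ in block $i$ and zeros elsewhere, and let $v=\sum_iv_i$. Then $\|v\|\le R$ and $\|\phi(x)-v\|^2\le\kappa^\alpha R^2$. Since the operator norm is at most the trace,
\begin{equation}\label{eq:round}
\|\phi(x)-v\|_{A_{ab}}\le1/4\qquad\text{for all }a\ne b .
\end{equation}
Let $\pi_i=t|w_i|^\alpha/R^2=t\|v_i\|^2/R^2$, so that $\sum_i\pi_i\le t$. Draw independent uniform variables $U_1,\dots,U_d\in(0,1)$, shared by all points, and define
\[
S_i(x)=\begin{cases}w_i&\text{if }U_i\le\pi_i,\\0&\text{otherwise.}\end{cases}
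\]
Note that $S_i\ne0$ exactly when $U_i\le\pi_i$. For fixed $U$, the value $S_i$ is a nondecreasing function of $x_i$. The partition of $X$ by any collection of the $S_i$, or by $\sign S_i$, is therefore realized by a split.

Let $q_i=\Pr_{x\sim\mu}[S_i\ne0]$. Call $i$ \emph{heavy} if $q_i\ge t^{-3}$, and \emph{light} otherwise. The $d+1$ candidates are the splits $\sign S_i$ and the batch $S=(S_i)_{i\text{ heavy}}$.

\paragraph{Pairwise tests.}
Fix $a\ne b$ and write $A=A_{ab}$. Let $\tau_i$ be the trace of the $i$-th diagonal block of $A$. Put $\omega_i=t\tau_i/\tr A$ and $J_{ab}=\{i:U_i\le\omega_i\}$, so that $\E|J_{ab}|\le t$. Consider
\[
\hat v_{ab}=\sum_{i\in J_{ab},\,S_i\ne0}\frac{v_i}{\min(1,\pi_i,\omega_i)} .
\]
Given $U$, this is a function of $(S_i)_{i\in J_{ab}}$, and it is symmetric in $a$ and $b$. Since $\|v_i\|_A^2\le\tau_i\|v_i\|^2$, indices with $\pi_i\omega_i=0$ have $\|v_i\|_A=0$ and can be ignored. The other indices enter the sum independently, with probabilities $\min(1,\pi_i,\omega_i)$. Hence
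\[
\E_U\|\hat v_{ab}-v\|_A^2\le\sum_i\tau_i\|v_i\|^2\Bigl(\frac1{\pi_i}+\frac1{\omega_i}\Bigr)\le\frac{2R^2\tr A}t\le2^{-13}.
\]
Say that the test \emph{fails} at $x$ if $\|\hat v_{ab}-v\|_A\ge1/4$. This has probability at most $2^{-9}$. If $x\in C_a$ and the test does not fail, then $\|\hat v_{ab}-\phi(x)\|_A<1/2$ by \eqref{eq:round}. In that case $\hat v_{ab}$ is strictly closer to $\phi(C_a)$ than to $\phi(C_b)$ in $\|\cdot\|_A$.

\paragraph{Fixing the randomness.}
Let $x\sim\mu$ and $Y=y(x)$. Let $Y'$ have the law of $Y$ and be independent of $x$. Let $B_i$ be the event that $Y\ne Y'$ and $i\in J_{YY'}$. For fixed $U$, put
\[
\ell_i=\Pr[B_i],\qquad\sigma_i=\Pr[B_i\text{ and }S_i\ne0],\qquad N_i=\#\{j\ge0:U_i\le\pi_i(1+\kappa)^{-\alpha j}\}.
\]
We have $N_i=0$ exactly when $S_i=0$. Otherwise $|S_i|$ is the $N_i$-th smallest grid value $w>0$ with $tw^\alpha/R^2\ge U_i$. Also $\E_UN_i\le G\pi_i$. Each of the following four bounds is eight times a bound on the expectation over $U$. By Markov's inequality they hold together with probability at least $1/2$:
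\begin{equation}\label{eq:good}
\begin{gathered}
\Pr[Y\ne Y'\text{ and the test for }Y,Y'\text{ fails at }x]\le\tfrac1{64},\\
\sum_iq_i\le8t,\qquad\sum_i\ell_i\le8t,\qquad\sum_i\E_xN_i\le8tG .
\end{gathered}
\end{equation}
Fix such a $U$. We show that one of the candidates has gain ratio $\Omega(1/(s\log2s))$.

\paragraph{Case 1: $\sum_{i\text{ light}}\sigma_i\le1/64$.}
We use the batch $S$. Comparing with the distribution $(e^{1/G}-1)e^{-j/G}$ on the integers $j\ge1$ gives
\[
H(N_i\mid N_i\ge1)\le\ln G+\E[N_i\mid N_i\ge1]/G .
\]
Since $S_i$ is determined by $N_i$ and its sign, $H(S_i)\le h(q_i)+q_i\ln(2G)+\E N_i/G$. Summing over the heavy indices and using \eqref{eq:good},
\[
H(S)\le8t\ln(2et^3G)+8t=O(s\log2s).
\]

For $a\ne b$, compute $\hat v_{ab}$ from the heavy indices only. Let $W(S,a,b)$ be the event that the result is strictly closer to $\phi(C_a)$ than to $\phi(C_b)$ in $\|\cdot\|_{A_{ab}}$. Let $W(S,a,a)$ be false. Put $P=\Pr[Y\ne Y']$, which exceeds $1/8$ because every cluster has mass less than $7/8$. By the assumption of this case, the probability that $Y\ne Y'$ and a light index contributes to $\hat v_{YY'}$ is at most $1/64$. Together with \eqref{eq:good}, this gives
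\[
\Pr[W(S,Y,Y')]\ge P-1/32 .
\]
The events $W(S,a,b)$ and $W(S,b,a)$ are disjoint. If $S,Y,Y'$ were independent, symmetry would therefore bound the same probability by $P/2$. So the joint law of $(S,Y,Y')$ has total variation distance at least $P/2-1/32\ge1/32$ from the product of its marginals. The relative entropy between these two laws is $I(S;Y)$. Pinsker's inequality gives $I(S;Y)\ge1/512$, as required.

\paragraph{Case 2: $\sum_{i\text{ light}}\sigma_i>1/64$.}
By \eqref{eq:good}, $\sum_i(q_i+\ell_i)\le16t$. Hence some light index satisfies
\[
\sigma_i>\frac{q_i+\ell_i}{1024\,t}.
\]
We use $Z=\sign S_i$. Since $q_i<t^{-3}$, we have $H(Z)\le q_i\ln(2e/q_i)\le2q_i\ln(1/q_i)$.

The event $B_i\cap\{Z\ne0\}$ has probability $\sigma_i$. It would have probability $q_i\ell_i$ if $Z$ were independent of $(Y,Y')$. The relative entropy of a Bernoulli$(\sigma)$ law from a Bernoulli$(\sigma')$ law is at least $\sigma\ln(\sigma/\sigma')-\sigma$. By data processing,
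\[
I(Z;Y)=I\bigl(Z;(Y,Y')\bigr)\ge\sigma_i\ln\frac{\sigma_i}{e\,q_i\ell_i}\ge\sigma_i\ln\frac1{1024\,e\,t\,q_i}\ge\frac{\sigma_i}3\ln\frac1{q_i}.
\]
The last step uses $1024\,e\,t\le t^2\le q_i^{-2/3}$. Since $\sigma_i>q_i/(1024t)$, the gain ratio of $Z$ is at least $1/(6144t)$. \qed

\subsection{Proof of Theorem \ref{thm:local}}

Apply Lemma \ref{lem:split} to the conditional distribution at each leaf, until every leaf of positive mass has a cluster of conditional mass at least $7/8$. Label the leaf by that cluster. The error is at most $1/8$. By Lemma \ref{lem:grow}, the leaf entropy is $O(s\log(2s)\ln k)$. Lemma \ref{lem:prune} with $\varepsilon=1/16$ gives the first claim, and Lemma \ref{lem:vote} gives the second. \qed

\section{Proofs from Section \ref{sec:main}}\label{app:main}

\subsection{Confining the data to balls}

\begin{lemma}(\textbf{Anchors})\label{lem:anchor}
Suppose that $\|f\|\le1$ and $f\ge\gamma$ on a finite set $C$. Let $Z$ be a maximal subset of $C$ with pairwise kernel values at most $\gamma^2/2$. Then $|Z|\le2/\gamma^2$, and every $x\in C$ has some $z\in Z$ with $D(x,z)\le2\ln(2/\gamma^2)$.
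\end{lemma}

\begin{proof}
The first claim follows from $\gamma^2|Z|^2\le\|\sum_{z\in Z}\psi(z)\|^2\le|Z|+\gamma^2|Z|^2/2$. By maximality, every $x\in C$ has $K(x,z)>\gamma^2/2$ for some $z\in Z$, which is the second claim.
\end{proof}

\begin{lemma}(\textbf{Localization})\label{lem:localize}
Suppose that each $x\in X$ has an anchor $\zeta(x)$, from a set of at most $M$ points, with $D(x,\zeta(x))\le r^2$. Let $R^2=3\cdot10^6r^2$. For every $\mu$ there is a split with at most $M^{128}$ leaves, and a point $z_v$ for each leaf $v$, such that $D(x,z_v)\le R^2$ at the leaf $v$ of $x\sim\mu$ with probability at least $15/16$.
\end{lemma}

\begin{proof}
Let $\Gamma(w)=\sign(w)|w|^\alpha$. For all real $w,w'$,
\begin{equation}\label{eq:gamma}
|\Gamma(w)-\Gamma(w')|\le\tfrac1{16}|w|^\alpha+5000\,|w-w'|^\alpha .
\end{equation}
Indeed, if $|w-w'|\le|w|/48$, then $\alpha\le2$ bounds the left side by $\frac3{48}|w|^\alpha$. Otherwise it is at most $|w|^\alpha+|w'|^\alpha\le(48^2+49^2)|w-w'|^\alpha$.

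Consider any distribution on $X$. Let $z$ be a coordinatewise median and $V=\E D(x,z)$. For a cut $(i,\theta)$, let $q(i,\theta)$ be the mass of its lighter side. Let $m(i,\theta)$ be the probability that it separates $x$ from $\zeta(x)$. Up to ties, the lighter side is the one not containing $z$. Integrate against $d\Gamma(\theta-z_i)$ and sum over $i$. With \eqref{eq:gamma}, this gives
\[
\sum_i\int q(i,\theta)\,d\Gamma(\theta-z_i)=V,\qquad\sum_i\int m(i,\theta)\,d\Gamma(\theta-z_i)\le\frac V{16}+5000r^2 .
\]
If $V>80000r^2$, then some cut has $m<q/8$. The indicator of that cut has entropy $h(q)>0$. Its conditional entropy given $\zeta(x)$ is at most
\[
h(m)\le\frac q8\ln\frac{8e}q\le\frac34\,q\ln\frac1q\le\frac34h(q),
\]
where we used $q\le1/2$ and $8e\le2^5$. So the cut has gain ratio at least $1/4$ for $\zeta$.

Apply such cuts until every leaf $v$ has $V\le80000r^2$ for its conditional distribution, and let $z_v$ be its median. By Markov's inequality, $D(x,z_v)>R^2$ has probability at most $1/32$. By Lemma \ref{lem:grow}, the leaf entropy is at most $4\ln M$. Now apply Lemma \ref{lem:prune} with $\varepsilon=1/32$, keeping the points $z_v$.
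\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Apply Lemma \ref{lem:anchor} to each cluster $C_a$, using $f_{ab}$ for any $b\ne a$. Lemma \ref{lem:localize} then applies with $M=2k/\gamma^2$ and $r^2=2\ln(2/\gamma^2)$, so that $R^2=O(\log(1/\gamma))$.

For each resulting leaf $v$, let $X_v$ consist of the points that reach $v$ and satisfy $D(x,z_v)\le R^2$. By Lemma \ref{lem:linear} with $\lambda=0$, the clustering of $X_v$ is $s$-separated with
\[
s=4\gamma^{-2}R^2\lceil2R^2+2\ln(2/\gamma)\rceil=O\bigl(\gamma^{-2}\log^2(1/\gamma)\bigr).
\]
If $\mu(X_v)>0$, attach to $v$ the first tree of Theorem \ref{thm:local} for $\mu$ conditioned on $X_v$. The total error is at most $1/16+3/16=1/4$. The number of leaves is at most
\[
(2k/\gamma^2)^{128}\,k^{O(s\log2s)}=k^{O(\gamma^{-2}\log^3(1/\gamma))}.
\]
Since $\mu$ was arbitrary, Lemma \ref{lem:vote} gives \eqref{eq:size}.

For the running time, we count arithmetic, comparisons, rounding, exponentials and logarithms as real operations. Omit every cut that has no data point on one of its sides, so that no tree ever has more than $n$ leaves. Each stage makes fewer than $n$ splits. A split of the first stage is found among at most $nd$ distinct cuts. A split of the second stage takes at most two draws of $U$ in expectation, each with $d+1$ candidates. There are $O(\log(1/\delta))$ rounds of voting. \qed

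\subsection{Proof of Theorem \ref{thm:affine}}

We may assume that the clusters are nonempty and that $(f_{ba},\beta_{ba})=(-f_{ab},-\beta_{ab})$. Since $|f_{ab}|\le1$ pointwise, we have $|\beta_{ab}|\le1$.

For normalized data, $\beta_{ab}=\beta_{ab}e^{R^2/2}K(z,x)$ for all $x\in X$. Lemma \ref{lem:linear} with $\lambda=\beta_{ab}e^{R^2/2}$ and Theorem \ref{thm:local} prove the second part.

For the first part, call $C_a$ \emph{anchored} if $\beta_{ab}\le0$ for some $b\ne a$. In that case $f_{ab}\ge\gamma$ on $C_a$, and Lemma \ref{lem:anchor} applies. Of any two clusters at least one is anchored, so we may assume that $C_1,\dots,C_{k-1}$ are. If their union has mass zero, a single leaf suffices. Otherwise apply Lemma \ref{lem:localize} to this union and the conditional distribution on it, with $M$, $r$ and $R$ as in the previous proof. At each leaf $v$, use a radial cut to give the label $k$ to all points with $D(x,z_v)>R^2$. This misclassifies mass at most $1/16$.

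Use further radial cuts to divide the remaining points at $v$ into $O(R^2/\gamma)$ shells of the form
\[
\theta/(1+\gamma/2)<K(z_v,x)\le\theta .
\]
On such a shell, $|\beta_{ab}-\beta_{ab}K(z_v,x)/\theta|\le\gamma/2$. Lemma \ref{lem:linear} therefore applies with $\lambda=\beta_{ab}/\theta$ and margin $\gamma/2$. Attach the first tree of Theorem \ref{thm:local} to each shell of positive mass. The result has error at most $1/4$ and $k^{O(\gamma^{-2}\log^3(1/\gamma))}$ leaves. Lemma \ref{lem:vote} completes the proof. \qed

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Proposition \ref{prop:radial}}

Let $e_1,\dots,e_d$ be the standard basis, and take $C_1=\{\varepsilon e_i\}_{i\le d}$ and $C_2=\{e_i/\varepsilon\}_{i\le d}$. As $\varepsilon\to0$, the kernel matrix tends to a block diagonal matrix with an all-ones block for $C_1$ and an identity block for $C_2$.

For this limit, the cost of a partition is $2d$ minus the sum over its parts of $(a^2+b)/(a+b)$, where the part has $a$ points from $C_1$ and $b$ from $C_2$. This term equals $1$ if $a=0$. It is at most $a$ if $a\ge1$, and strictly smaller if $a\ge2$ and $b\ge1$. So the sum is at most $d+1$, with equality only for $\{C_1,C_2\}$. By continuity, this partition is the unique optimum for small $\varepsilon$. For small $\varepsilon$, the function $K(0,\cdot)-1/2$ also witnesses affine margin $1/3$.

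A tree with $N$ leaves reads at most $N-1$ coordinates. For every other $i$, the points $\varepsilon e_i$ and $e_i/\varepsilon$ reach the same leaf. The tree thus misclassifies at least $d-N+1$ of the $2d$ points. This is more than a quarter of them if $N\le d/2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{The dataset.}
Let $s=\lfloor1/(256\gamma^2)\rfloor\ge1$, $p=s/k$ and $m=\frac s{16}\log_2(1/\delta)$. The assumption on $k$ implies $p\le1/4$, $k\ge s^2$ and $4m+1\le k/4$. Let $L$ be a large multiple of $2k$, and divide $d=kL$ coordinates into $k$ blocks of size $L$. Each coordinate is either \emph{off}, with value $0$, or \emph{on}, with value $(sL)^{-1/\alpha}$.

The cluster $C_a$ consists of all points with exactly $L/2$ coordinates on in block $a$ and exactly $pL$ on in every other block. The clusters have equal sizes, and $D(x,0)$ is constant on $X$. Below, $x$ and $x'$ are independent uniform points of $X$, and $o(1)$ refers to $L\to\infty$ with the other parameters fixed.

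\paragraph{The margin.}
If two points have densities $p_1$ and $p_2$ in a block, the fraction of that block on which they differ tends in probability to $p_1(1-p_2)+p_2(1-p_1)$. Hence, conditionally on $y(x)=y(x')$ and on $y(x)\ne y(x')$ respectively, $K(x,x')$ tends in probability to
\[
K_1=\exp\Bigl(-\frac{1/4+(k-1)p(1-p)}s\Bigr)>\frac14\qquad\text{and}\qquad K_0=K_1\exp\Bigl(-\frac{(1/2-p)^2}s\Bigr).
\]
So the cluster means satisfy $\|c_a-c_b\|^2\to2(K_1-K_0)>1/(64s)$ for $a\ne b$.

Permutations within blocks preserve $K$ and act transitively on each cluster. Thus $\langle\psi(x),c_b\rangle=\langle c_a,c_b\rangle$ for all $x\in C_a$ and all $b$. Permuting the blocks shows that the $c_a$ have equal norms. Consequently $(c_a-c_b)/\|c_a-c_b\|$ takes the value $\|c_a-c_b\|/2$ on $C_a$ and its negative on $C_b$. For large $L$ the margin exceeds $1/(16\sqrt s)\ge\gamma$.

\paragraph{Optimality.}
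Let $r(x)=\psi(x)-c_{y(x)}$. Then $\langle r(x),r(x')\rangle=K(x,x')-\langle c_{y(x)},c_{y(x')}\rangle$, which is bounded and tends to zero in probability. For any partition $\mathcal P$ of $X$ into at most $k$ parts, Cauchy--Schwarz gives
\[
\E\bigl\|\E[r\mid\mathcal P]\bigr\|^2=\sum_{P\in\mathcal P}\frac{\E[\mathbf 1_P(x)\mathbf 1_P(x')\langle r(x),r(x')\rangle]}{\Pr[P]}\le k\bigl(\E\langle r(x),r(x')\rangle^2\bigr)^{1/2}=o(1).
\]
The average cost of $\mathcal P$ is $1-\E\|\E[\psi\mid\mathcal P]\|^2$. If $\mathcal P$ is optimal, then $\E\|\E[\psi\mid\mathcal P]\|^2\ge\E\|c_y\|^2$, and so $\E\|\E[c_y\mid\mathcal P]\|^2\ge\E\|c_y\|^2-o(1)$. By Pythagoras, $\E\|c_y-\E[c_y\mid\mathcal P]\|^2=o(1)$. Hence also $\E\|c_y-\E[\psi\mid\mathcal P]\|^2=o(1)$.

Every $c_a$ is therefore within $o(1)$ of a center of $\mathcal P$. The $c_a$ stay apart, so this matches the centers of $\mathcal P$ bijectively with $c_1,\dots,c_k$. An optimal partition assigns each point to a nearest center. Every $x\in C_a$ satisfies $\|\psi(x)-c_b\|^2-\|\psi(x)-c_a\|^2=\|c_a-c_b\|^2$, which is bounded away from zero for $b\ne a$. Thus $\mathcal P=\{C_1,\dots,C_k\}$ for large $L$.

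\paragraph{Small trees fail.}
Consider a tree with at most $N=k^{m/2}\le p^{-m}$ leaves. After removing redundant cuts, each node tests whether a coordinate not yet read on its path is on. Let $P_a$ be the law under which coordinates are on independently, with probability $1/2$ in block $a$ and $p$ elsewhere. The tree reads fewer than $N$ coordinates in total, and $N$ does not depend on $L$. Replacing the uniform law on each $C_a$ by $P_a$ therefore changes its error by $o(1)$, uniformly over such trees.

Let $Q$ be the law under which every coordinate is on independently with probability $p$. Under $Q$, the leaf entropy is $h(p)$ times the expected depth. It is also at most $\ln N\le m\ln(1/p)$. So the expected depth is at most $m/p$, and the expected number of on-coordinates along the path is at most $m$. Call a leaf \emph{short} if its depth is at most $4m/p$ and its path has at most $4m$ on-coordinates. By Markov's inequality, short leaves have $Q$-mass at least $1/2$.

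Fix a short leaf $v$. At least $k/2$ blocks are read at most $8m/s$ times on its path. Remove from these the blocks in which an on-coordinate was seen, and the block that labels $v$. At least $k/2-4m-1\ge k/4$ blocks $a$ remain. For each of them the label of $v$ is wrong, and
\[
P_a(v)\ge2^{-8m/s}Q(v)=\sqrt\delta\,Q(v).
\]
Summing over short leaves, the error is at least $\sqrt\delta/8-o(1)$. This exceeds $\delta$ for large $L$, because $\delta\le1/100$. Finally, $m/2=\Omega(\gamma^{-2}\log(1/\delta))$. \qed

\section{Proof of Theorem \ref{thm:iff}}\label{app:iff}

\paragraph{(a) implies (b).}
The family is localized by Lemma \ref{lem:anchor}. Since $\|\psi(x)-\psi(x')\|\le\|x-x'\|_2$, moving points by at most $\rho=\gamma/2$ leaves margin $\gamma/2$. Orthogonal maps preserve the margin. Apply Theorem \ref{thm:main} with $\delta=1/4$ to the empirical distribution of the variant.

\paragraph{(b) implies (c).}
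Fix a member of the family and start with the subspace $V=\{0\}$. Write $P$ for the orthogonal projection onto $V$. Suppose that two points $x,x'$ from different clusters satisfy $\|P(x-x')\|\le\rho$. Move $x'$ to $x''=x'+P(x-x')$ and record the labelled pair $(x,x'')$. Its difference $x-x''$ is orthogonal to $V$. Enlarge $V$ by this difference and repeat.

Suppose that $2N$ pairs are recorded. Their differences are mutually orthogonal, so after one orthogonal map every nonzero difference lies along its own coordinate axis. A tree with at most $N$ leaves reads at most $N-1$ coordinates. It therefore fails to separate at least $N+1$ pairs, and misclassifies more than a quarter of the $4N$ points of this variant. This contradicts (b). So the process stops with $\dim V<2N$, and then $P$ keeps distinct clusters at distance greater than $\rho$.

\paragraph{(c) implies (a).}
Let $M$ and $R$ be the localization parameters, and put $\varepsilon=e^{-R^2/2}/(2M)$. For $d'\le d_0$, consider the functions $w\mapsto\chi(w)e^{-\|w\|^2/2}$ on $\R^{d'}$, where $\chi$ is $(2/\rho)$-Lipschitz with values in $[-1,1]$. By Arzel\`a--Ascoli, they form a totally bounded subset of $C_0(\R^{d'})$.

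Finite combinations of translates of the Gaussian are dense in $C_0(\R^{d'})$, because a finite signed measure annihilating them has vanishing Fourier transform. Approximating each element of a finite $\varepsilon/2$-net yields a constant $\Lambda=\Lambda(d_0,\rho,\varepsilon)$ with the following property. Every function above is uniformly within $\varepsilon$ of such a combination with RKHS norm at most $\Lambda$. By translation, the same holds for $\chi(w)e^{-\|w-w_0\|^2/2}$ with any $w_0$.

Now fix a member of the family, with ball centers $z_1,\dots,z_M$ and projection $P$ onto a subspace $V$. Fix $a\ne b$. The function
\[
\chi(w)=\max\{-1,\,1-2\operatorname{dist}(w,PC_a)/\rho\},\qquad w\in V,
\]
equals $1$ on $PC_a$ and $-1$ on $PC_b$. For each $j$, choose $g_j=\sum_l\lambda_lK(w^{(l)},\cdot)$ with $w^{(l)}\in V$ and norm at most $\Lambda$ that is within $\varepsilon$ of $\chi\,K(Pz_j,\cdot)$ on $V$. Define
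\[
f_j(x)=\sum_l\lambda_lK\bigl(w^{(l)}+(I-P)z_j,\,x\bigr)=g_j(Px)\,e^{-\|(I-P)(x-z_j)\|^2/2}.
\]
The translated points have the same kernel matrix as the $w^{(l)}$, so $\|f_j\|\le\Lambda$. Moreover $|f_j(x)-\chi(Px)K(z_j,x)|\le\varepsilon$ for all $x$. On the dataset, $\sum_jK(z_j,x)\ge e^{-R^2/2}$. Hence $f=\sum_jf_j$ is at least $e^{-R^2/2}/2$ on $C_a$ and at most $-e^{-R^2/2}/2$ on $C_b$. Since $\|f\|\le M\Lambda$, every member has margin at least $e^{-R^2/2}/(2M\Lambda)$. \qed

\end{document}
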